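\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wb}{\overline{W}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\var}{var}

\title{Limits on the Gain from Additional Importance Samples\\ in Pseudo-Marginal MCMC for Hierarchical Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudo-marginal Markov chain Monte Carlo (MCMC) for a hierarchical inverse problem draws $K$ importance samples of the model parameter for each proposed hyperparameter. For functions of the hyperparameters, it is known that using $K$ samples instead of one reduces $\tau+1$ by at most a factor $K$, where $\tau$ is the integrated autocorrelation time. Bardsley and Cui asked how $K$ affects the model parameters, which their randomize-then-optimize (RTO) sampler redraws from the weighted samples at every step. We show that the linear limit fails there, and we find the limit that replaces it. Consider a stationary chain with a fixed proposal and independent, positively weighted importance samples. Suppose that, under every conditional posterior, the fourth moment of a centred observable is at most $\kappa$ times its squared second moment. Then the gain is at most an absolute constant times
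\[
\kappa^{1-1/K}\,K\,\min\{K,R\},
\]
where $R\in[1,\infty]$ measures how much the law of the weights changes with the hyperparameter. For every $K\ge2$, $\kappa\ge4$ and $R$, this bound is attained up to an absolute constant by RTO on a constructed scalar inverse problem with at most two hyperparameter values. In a related example, the autocorrelation time of the parameter itself is asymptotically proportional to $K^{-2}$ over any prescribed finite range of $K$.
\end{abstract}

\section{Introduction}

A Bayesian inverse problem usually has two kinds of unknowns. The model parameter $u$ describes the physical system. The hyperparameter $\theta$ collects quantities such as the noise level and the scale of the prior. Pseudo-marginal MCMC \cite{AR09,Bea03} runs a Metropolis--Hastings chain on $\theta$ and replaces the marginal likelihood by an average of $K$ importance weights. The samples behind these weights also provide estimates of posterior expectations of $u$, and those are usually the purpose of the computation.

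Bardsley and Cui \cite{BC21} generate the importance samples by randomize-then-optimize \cite{BCMW20,BSHL14}, and call the resulting method RTO-PM. In their elliptic example, raising $K$ from $1$ to $5$ left the hyperparameter chains nearly unchanged, but reduced the integrated autocorrelation time (IACT) of the model parameter about threefold. They pointed out that the available theory concerns hyperparameters, and asked for its extension to model parameters and to the cost of the associated estimators \cite[Sections 6.2 and 8]{BC21}.

For functions of $\theta$ alone the picture is clear. Write $\tau_K$ for the IACT with $K$ samples. Andrieu and Vihola \cite{AV16} showed that $\tau_K$ is nonincreasing. Sherlock, Thiery and Lee \cite{STL17}, generalizing Bornn et al.\ \cite{BPSW17}, showed that
\begin{equation}\label{eq:stl}
\tau_1+1\le K(\tau_K+1).
\end{equation}
Thus, when cost is proportional to $K$, a single sample is essentially optimal. Doucet et al.\ \cite{DPDK15} derived tuning rules for weights whose law does not depend on $\theta$.

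Less is known for functions of $u$. The estimator that reuses all weighted samples appears in \cite{ADH10}, and Franks and Vihola \cite{FV20} compare such estimators with importance sampling corrections of approximate chains. Deligiannidis and Lee \cite{DL18} and Sherlock \cite{She24} give finiteness criteria and variance bounds for functions of $\theta$ and the weight. These results do not compare different sample sizes. Such a comparison has a difficulty that is absent from \eqref{eq:stl}: changing $K$ changes the function being averaged as well as the chain.

In this work we determine, up to absolute constants, the largest possible value of $(\tau_1+1)/(\tau_K+1)$ for functions of $(\theta,u)$. It depends on a bound $\kappa$ for the conditional kurtosis of the observable and on a number $R$ that compares the weight distributions at successive hyperparameters (Assumptions \ref{as:kappa} and \ref{as:R}). One can take $R=1$ in the setting of \cite{DPDK15}, and $R=\infty$ always. Theorem \ref{thm:main} bounds the gain by $2000\,\Gamma$, where
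\begin{equation}\label{eq:Gamma}
\Gamma=\kappa^{1-1/K}\,K\,\min\{K,R\}.
\end{equation}
For each $K\ge2$, $\kappa\ge4$ and $R\ge1$, Theorem \ref{thm:sharp} constructs an instance of RTO-PM with gain at least $\Gamma/200$. There are three consequences.
\begin{enumerate}
\item For bounded $\kappa$ and $R$, the linear limit \eqref{eq:stl} survives up to a constant.
\item For bounded $\kappa$ alone, the gain can be of order $K^2$, and no larger. Extra samples can then save an arbitrarily large factor in total work.
\item Without a bound on $\kappa$, the gain is unbounded already for $K=2$.
\end{enumerate}
We also show that enlarging $K$ never raises the IACT by more than $2$, and we give an exact formula for $\tau_K$ when the importance density is exact.

Section \ref{sec:setting} defines the estimators and states the assumptions. Section \ref{sec:bounds} gives the bounds and their computational consequences. Sections \ref{sec:ex1} and \ref{sec:ex2} contain the examples, and Section \ref{sec:disc} discusses what remains open. The proof of the main bound is in Appendix \ref{app}.

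\section{Pseudo-marginal estimation of model parameters}\label{sec:setting}

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $\E[X;A]$ for $\E[X\one_A]$. All chains are stationary, and the hyperparameter proposal is fixed.

\subsection{Posterior, weights and the chain}

Let $\pi(\theta)$ be the marginal posterior density and $p(u|y,\theta)$ the conditional posterior density. Let $g_\theta$ be an importance density; in RTO-PM it is the RTO density. For a proposal density $q$, put
\[
W=W_\theta(u)=\frac{p(u|y,\theta)}{g_\theta(u)},\qquad
r=r(\theta,\theta')=\frac{\pi(\theta')q(\theta|\theta')}{\pi(\theta)q(\theta'|\theta)}.
\]
Throughout, $\E$ refers to the following law. Draw $\theta\sim\pi$ and $\theta'\sim q(\cdot|\theta)$. Given these, draw $u,u_1,u_2,\dots$ from $g_\theta$ and $u',u_1',u_2',\dots$ from $g_{\theta'}$, all independently. If $\pi(\theta')=0$, then $r=0$ and the primed samples play no role. We write $\E_\theta$ and $\PP_\theta$ for conditioning on $\theta$, so that $\E_\theta W=1$. Set
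\[
w_i=W_\theta(u_i),\qquad S=\sum_{i=1}^Kw_i,\qquad \Wb=S/K.
\]
A prime on any quantity means that it is evaluated at the primed variables.

\begin{assumption}\label{as:basic}
Almost surely $W>0$. The acceptance probability $\bar\alpha(\theta)=\E_\theta[1\wedge r]$ of the exact marginal chain is positive for $\pi$-almost every $\theta$.
\end{assumption}

This assumption is in force throughout. The pseudo-marginal chain has state $(\theta,u_1,\dots,u_K)$ and accepts the primed state with probability $1\wedge(r\Wb'/\Wb)$. It is reversible for the law with density $\Wb$ relative to the one above \cite{AR09}. Its inner product and Dirichlet form are
\begin{equation}\label{eq:dir}
\langle h,\tilde h\rangle_K=\E[\Wb h\tilde h],\qquad
\Dir_K(h)=\tfrac12\,\E\big[(\Wb\wedge r\Wb')(h-h')^2\big].
\end{equation}
The probability of accepting a move from a given state is $\alpha=B_K(\Wb)/\Wb$, where
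\[
B_K(t)=\E_\theta[t\wedge r\Wb'],\qquad B=B_1 .
\]
We suppress the dependence of $B_K$ on $\theta$. This function is concave and nondecreasing, and vanishes only at $0$. Hence it is subadditive, $t/B_K(t)$ is nondecreasing, and
\begin{equation}\label{eq:Bconc}
B_K(1)(1\wedge t)\le B_K(t)\le B_K(1)(1\vee t).
\end{equation}
Since $t\wedge r\Wb'\le K^{-1}\sum_j(Kt\wedge rw_j')$, we also have
\begin{equation}\label{eq:BK}
B_K(t)\le B(Kt).
\end{equation}

\subsection{Estimators and their variances}

Let $f(\theta,u)$ be an observable with posterior mean zero and posterior variance $\|f\|^2=\E[Wf^2]\in(0,\infty)$. Write
\[
f_i=f(\theta,u_i),\qquad Z=\sum_{i=1}^Kw_if_i,\qquad \hat f=Z/S .
\]

\begin{definition}\label{def:est}
The \emph{weighted estimator} averages $\hat f$ along the chain. Its asymptotic variance is $V_K$. The \emph{redrawing estimator} selects, afresh at every iteration, an index $i$ with probability $w_i/S$, and averages the values $f_i$. Its asymptotic variance is $\tau_K\|f\|^2$, which defines the IACT $\tau_K$.
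\end{definition}

Redrawing is the optional last step of RTO-PM \cite[Section 5.1]{BC21}. Both estimators are governed by
\begin{equation}\label{eq:H}
H_K=H_K(f)=\sup_h\big\{2\langle\hat f,h\rangle_K-\Dir_K(h)\big\}\in(0,\infty].
\end{equation}
The supremum may be taken over square-integrable $h$ or over bounded $h$. When finite, $H_K$ is the least constant with $\langle\hat f,h\rangle_K^2\le H_K\Dir_K(h)$ for all such $h$. The variational formula for reversible chains \cite{CPS90} (see also \cite[Section 4]{AV16}) states that $V_K=2H_K-\|\hat f\|_K^2$. Given the chain, redrawing adds independent centred errors, of mean square $\|f\|^2-\|\hat f\|_K^2\ge0$. Therefore
\begin{equation}\label{eq:tau}
\tfrac12(\tau_K+1)\|f\|^2=H_K+\|f\|^2-\|\hat f\|_K^2 .
\end{equation}
The last two terms cancel when $K=1$. So, whenever $H_1$ and $H_K$ are finite,
\begin{equation}\label{eq:ratio}
\frac{H_1}{H_K+\|f\|^2}\le\frac{\tau_1+1}{\tau_K+1}\le\frac{H_1}{H_K}.
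\end{equation}

\subsection{Kurtosis and variation of the weights}

\begin{assumption}\label{as:kappa}
For some $\kappa\ge1$ and almost every $\theta$, we have $\E_\theta[Wf^4]\le\kappa\,(\E_\theta[Wf^2])^2$.
\end{assumption}

This is a property of the conditional posteriors and does not involve the sampler. It holds with $\kappa=3$ if $f$ is conditionally Gaussian, with any conditional mean. By Minkowski's inequality, it holds with $\kappa=4\kappa_0$ if the usual central kurtosis of $f$ given $\theta$ is at most $\kappa_0$.

To compare weight distributions we use $m_\theta(t)=\E_\theta[t\wedge W]$. We have $m_\theta(t)\le1\wedge t$, with equality when the importance density is exact.

\begin{assumption}\label{as:R}
For some $R\in[1,\infty]$, almost every $\theta$ and all $t>0$,
\[
\E_\theta\big[(1\wedge r)\,m_{\theta'}(t)\big]\ge R^{-1}\,\bar\alpha(\theta)\,m_\theta(t).
\]
\end{assumption}

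\begin{remark}\label{rem:R}
For $R=\infty$ nothing is assumed. If the law of $W$ does not depend on $\theta$, we can take $R=1$, however heavy its tail. If $W\le M$, we can take $R=M$, because $t\wedge W\ge(1\wedge t)W/M$. Finally, every $Y\ge0$ with mean one satisfies
\begin{equation}\label{eq:second}
\E[t\wedge Y]\ge\E\Big[Y\frac{t}{t+Y}\Big]\ge\frac{t}{t+\E Y^2},
\end{equation}
by Jensen's inequality under the size-biased law \cite[Lemma 1]{DL18}. So we can always take $R=1+\sup_\theta\E_\theta W^2$. This second moment is the quantity studied in \cite[Section 3.2]{BC21}.
\end{remark}

\section{Dependence on the sample size}\label{sec:bounds}

We first treat general observables, and then a special class for which exact constants are available.

\subsection{General observables}

Our first result carries the ordering of \cite{AV16} for averaged weights over to model parameters.

\begin{proposition}\label{prop:mono}
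If $L\ge K$, then $H_L\le H_K$ and $\tau_L\le\tau_K+2$.
\end{proposition}

\begin{proof}
Assume $H_K<\infty$, and let $h$ be a bounded function of $(\theta,u_1,\dots,u_L)$. For each $K$-element set $I\subset\{1,\dots,L\}$, let $\Wb_I$ be the mean of the weights indexed by $I$, and let $h_I=\E[h\,|\,\theta,u_I]$. Then $\langle\hat f,h\rangle_L$ is the average over $I$ of $\langle\hat f,h_I\rangle_K$. Its square is thus at most $H_K$ times the average of $\Dir_K(h_I)$. By conditional Jensen,
\[
\Dir_K(h_I)\le\tfrac12\E\big[(\Wb_I\wedge r\Wb_I')(h-h')^2\big].
\]
The minimum is concave, so the average of the right side over $I$ is at most $\Dir_L(h)$. This gives $H_L\le H_K$. The second claim follows from \eqref{eq:tau}.
\end{proof}

In the other direction we start from the following lemma. Its pointwise inequality is essentially the one used in \cite{STL17} to prove \eqref{eq:stl}.

\begin{lemma}\label{lem:lift}
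For bounded $h(\theta,u)$, the function $\hat h=\sum_iw_ih_i/S$ satisfies $\Dir_K(\hat h)\le K\Dir_1(h)$.
\end{lemma}

\begin{proof}
We have
\[
(\hat h-\hat h')^2\le\sum_{i,j}\frac{w_iw_j'}{SS'}(h_i-h_j')^2,\qquad
(\Wb\wedge r\Wb')\frac{w_iw_j'}{SS'}\le\frac{w_i\wedge rw_j'}{K}.
\]
Insert both into \eqref{eq:dir}. Each of the $K^2$ terms contributes at most $\Dir_1(h)/K$.
\end{proof}

If $f$ depends only on $\theta$, then $\langle f,h\rangle_1=\langle\hat f,\hat h\rangle_K$, and the lemma gives $H_1\le KH_K$, which is \eqref{eq:stl}. For model parameters the two inner products differ. Bounding their difference yields our main result, a lower bound on the variance that $K$ samples can achieve.

\begin{theorem}\label{thm:main}
Let $K\ge2$, and let Assumptions \ref{as:basic}, \ref{as:kappa} and \ref{as:R} hold. With $\Gamma=\kappa^{1-1/K}K\min\{K,R\}$,
\[
H_K\ge\frac{H_1}{2000\,\Gamma}\qquad\text{and}\qquad \tau_K+1\ge\frac{\tau_1+1}{2000\,\Gamma}.
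\]
In particular, $V_K$ and $\tau_K$ are finite if and only if $\tau_1$ is finite.
\end{theorem}

\begin{proof}
The first inequality is proved in Appendix \ref{app}. The rest follows from \eqref{eq:tau} and Proposition \ref{prop:mono}.
\end{proof}

The theorem needs no spectral gap and no moment of the weights beyond the first. If the pseudo-marginal kernel is a positive operator, then $V_K\ge H_K$, and so also $V_1\le4000\,\Gamma\,V_K$.

\subsection{Observables that are independent of the weights}

\begin{proposition}\label{prop:exact}
Suppose that $\E[f\,|\,\theta,W]=\bar f(\theta)$ depends only on $\theta$. Then
\begin{equation}\label{eq:exact}
H_K(f)=H_K(\bar f)+\frac1K\,\E\bigg[\frac{w_1^2(f_1-\bar f)^2}{B_K(\Wb)}\bigg].
\end{equation}
If $f$ and $W$ are independent given $\theta$, then $\tau_1+1\le K^2(\tau_K+1)$.
\end{proposition}

\begin{proof}
The acceptance probability depends only on the hyperparameters and the weights. So the transition operator preserves the space of functions of $(\theta,w_1,\dots,w_K)$, and acts on its orthogonal complement as multiplication by $1-\alpha$. The function $\bar f$ lies in the first space and $\hat f-\bar f$ in the second. Hence $H_K(f)=H_K(\bar f)+\E[\Wb(\hat f-\bar f)^2/\alpha]$. On expanding the square, the cross terms vanish given $\theta$ and the weights. This proves \eqref{eq:exact}.

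Under independence, $(f_1-\bar f)^2$ can be replaced in \eqref{eq:exact} by $\var(f|\theta)$. Both $B(t)$ and $t^2/B(t)$ are nondecreasing. Thus \eqref{eq:BK}, subadditivity and Chebyshev's sum inequality give
\[
\frac{\sum_iw_i^2}{B_K(\Wb)}\ge\frac{\sum_iw_i^2}{\sum_iB(w_i)}\ge\frac1K\sum_i\frac{w_i^2}{B(w_i)}.
\]
So the last term of \eqref{eq:exact} is at least $K^{-2}$ times its value for one sample. Since $H_1(\bar f)\le KH_K(\bar f)$, we get $H_1\le K^2H_K$. Now use \eqref{eq:tau}.
\end{proof}

\subsection{Computational remarks}

A step of RTO-PM solves $K+1$ optimization problems. Measure total work by $(K+1)(\tau_K+1)$. Theorem \ref{thm:main} then shows that $K$ samples save at most a factor $4000\,\kappa^{1-1/K}\min\{K,R\}$ relative to one sample. The dimensions of $u$, $\theta$ and the data enter only through $\kappa$ and $R$.

\begin{remark}\label{rem:exactRTO}
Suppose that $W\equiv1$, as for RTO with a linear forward model and Gaussian noise. Let $\tau_\infty$ be the IACT of the exact marginal chain combined with a fresh conditional draw of $u$ at each step. Then \eqref{eq:tau} and \eqref{eq:exact} give
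\[
\tau_K=\tau_\infty+\frac AK,\qquad
A=\frac{2}{\|f\|^2}\,\E\Big[\var(f|\theta)\Big(\frac1{\bar\alpha(\theta)}-1\Big)\Big].
\]
Thus model parameters benefit from a larger $K$ even though the $\theta$-chain does not change. If $\bar f=0$ and $\bar\alpha\equiv1/4$, then $\tau_1=7$ and $\tau_5=2.2$. This is the size of the effect seen in the elliptic example of \cite{BC21}, where the weights are nearly constant. The value $1/4$ is only illustrative.
\end{remark}

\begin{remark}
The superlinear gains below depend on using the samples again after a rejection. Suppose instead that an index $i$ is drawn once per acceptance and then kept. For that chain, the proof of Lemma \ref{lem:lift} bounds the Dirichlet form of $h(\theta,u_i)$ by $K\Dir_1(h)$, and the inner product with $f(\theta,u_i)$ is $\langle f,h\rangle_1$. So that variant obeys \eqref{eq:stl} for every observable.
\end{remark}

\section{Example 1: a quadratic gain for the posterior mean}\label{sec:ex1}

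Formula \eqref{eq:exact} shows two ways in which $K$ helps. Averaging gives the factor $1/K$, and better proposed weights increase $B_K$. The two effects multiply if RTO is accurate at the current hyperparameter and inaccurate at most proposed ones. We now build inverse problems with this property.

\subsection{Setup}\label{sec:setup}

Fix $M\ge2$, $a\in(0,1]$, $s\in(0,1]$ and $x\in(0,\frac12]$, and put $c=s(1-x)/(1-sx)\in(0,1]$. For $\xi\sim\mathcal N(0,1)$, define $z_0,z_1>0$ by
\[
\PP(|\xi|>z_0)=x,\qquad \PP(|\xi|\le z_1)=1/M .
\]
For small $\varepsilon>0$, let $\psi$ be a smooth even function with
\[
\psi=1\ \text{on }[0,\varepsilon z_1]\cup[2\sqrt\varepsilon,z_0],\qquad
\psi=\varepsilon\ \text{on }[\varepsilon z_1+\varepsilon^2,\sqrt\varepsilon],\qquad
\psi=c\ \text{on }[z_0+\varepsilon,\infty),
\]
that is monotone on each intervening interval. The forward model $F:\mathbb R\to\mathbb R$ is the inverse of $z\mapsto\int_0^z\psi$. It is smooth, odd and Lipschitz, with $F'\ge1$ and $F'(0)=1$. The inverse problem is
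\[
u\sim\mathcal N(0,\delta^{-1}),\qquad y\sim\mathcal N(F(u),\lambda^{-1}),\qquad\text{with observation }y=0 .
\]
The prior precision $\delta$ is fixed, and the hyperparameter is $\theta=\lambda\in\{1,\varepsilon^{-2}\}$. We choose the hyper-prior so that $\pi(\lambda=1)=a$. We take $q(\cdot|\theta)=\pi$, so that $r=1$ and the exact marginal chain draws independent samples.

For either $\lambda$, the maximum a posteriori point is $0$. With this reference point, the RTO sample of \cite[Section 3.1]{BC21} is the unique solution of
\[
\frac{\delta u+\lambda F(u)}{\sqrt{\delta+\lambda}}=\xi .
\]
It satisfies $|u|\le|\xi|/\sqrt\lambda$. Its density is proportional to $(\delta+\lambda F'(u))e^{-\xi^2/2}$. Dividing the conditional posterior by this density gives $W=\omega/\E_\theta\omega$, where
\[
\omega=\frac{\lambda}{\delta+\lambda F'(u)}\exp\Big(-\frac{\delta\lambda\,(u-F(u))^2}{2(\delta+\lambda)}\Big)\in(0,1].
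\]

We regard all these quantities as functions of $\xi$. \emph{The limit} will mean $\delta\to0$ followed by $\varepsilon\to0$. As $\delta\to0$, we have $F(u)\to\xi/\sqrt\lambda$ and $\omega\to\psi(\xi/\sqrt\lambda)$. Hence, in the limit, almost surely
\begin{equation}\label{eq:limitW}
W\to\begin{cases}
s\,\one_{\{|\xi|>z_0\}}+\dfrac{1-sx}{1-x}\,\one_{\{|\xi|\le z_0\}},&\lambda=1,\\[2mm]
M\,\one_{\{|\xi|\le z_1\}},&\lambda=\varepsilon^{-2}.
\end{cases}
\end{equation}
Here $1\le(1-sx)/(1-x)\le2$. Since $W\le1/\E_\theta\omega$, the upper limit of $\sup W$ is at most $M$.

\begin{lemma}\label{lem:limit}
Let $f$ be odd in $u$, with $|f|\le2+|\xi|$. Suppose that in the limit $f$ converges almost surely, and that it converges to $0$ when $\lambda=\varepsilon^{-2}$. Then
\[
H_K\to\frac aK\,\E_{\lambda=1}\bigg[\frac{w_1^2f_1^2}{B_K(\Wb)}\bigg],\qquad \|f\|^2\to a\,\E_{\lambda=1}[Wf^2],
\]
where the right sides, including $B_K$, are computed from the limiting variables.
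\end{lemma}

\begin{proof}
The RTO density and $W$ are even in $u$, so \eqref{eq:exact} applies with $\bar f=0$. The weights converge boundedly, so $B_K$ converges uniformly. By \eqref{eq:second},
\begin{equation}\label{eq:invB}
1/B_K(t)\le1+\rho_K/t,\qquad \rho_K=\E\big[(\Wb')^2\big]\le1+K^{-1}\sup W .
\end{equation}
Thus $w_1^2/B_K(\Wb)\le w_1^2+K\rho_Kw_1$ stays bounded. The limiting weights at $\lambda=1$ are positive, and dominated convergence gives both claims.
\end{proof}

\subsection{Sampling performance}

\begin{theorem}\label{thm:quad}
For every integer $K_0\ge2$ and every $\zeta>0$, there is a problem of the above form, with $q=\pi$, in which $f=u$ satisfies Assumption \ref{as:kappa} with $\kappa=4$ and RTO-PM has
\[
\Big|\frac{K^2\tau_K}{\tau_1}-1\Big|\le\zeta\qquad\text{for all }1\le K\le K_0 .
\]
\end{theorem}

\begin{proof}
Take $s=1$, $x=\frac12$, $M\ge K_0$ and $a=M^{-2}$. At $\lambda=1$ we have $W\to1$ and $u\to\xi$. At $\lambda=\varepsilon^{-2}$ we have $|u|\le\varepsilon|\xi|$, and $u/\varepsilon\to\xi$ on $\{|\xi|\le z_1\}$. So the two conditional kurtoses tend to $3$ and to the kurtosis of a normal variable conditioned on $[-z_1,z_1]$. The latter tends to $9/5$ as $M\to\infty$.

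In the limit, one weight equal to $M$ makes $\Wb'\ge1$. Therefore
\[
B_K(1)\to a+(1-a)\big(1-(1-1/M)^K\big)=K/M+O(M^{-2}),
\]
with a constant depending only on $K_0$. By Lemma \ref{lem:limit}, the limit of $H_K/\|f\|^2$ is $M/K^2+O(1)$. By \eqref{eq:tau}, $|\tau_K-2H_K/\|f\|^2|\le1$. It remains to choose $M$ large, then $\varepsilon$ small, then $\delta$ small.
\end{proof}

The same computation applies to $f=\sign(u)\one_{\{\lambda=1\}}$, which is independent of $W$ given $\theta$. Hence the factor $K^2$ in Proposition \ref{prop:exact} cannot be lowered for any $K$.

\section{Example 2: sharpness of the main bound}\label{sec:ex2}

\subsection{Setup}

To bring in $\kappa$, we use an observable that is concentrated where RTO oversamples the posterior. Fix $K\ge2$ and $\kappa\ge4$, and write $\Lambda=\kappa^{1-1/K}$. In the problem of Section \ref{sec:setup}, take
\[
s=(\kappa/4)^{-(1-1/K)},\qquad x=\tfrac12(\kappa/4)^{-1/K},\qquad
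f(u)=\sign(u)\big(\varepsilon+\one_{\{|F(u)|>z_0\}}\big).
\]
These choices give
\begin{equation}\label{eq:sx}
sx=2/\kappa,\qquad x^{K-1}\le s,\qquad 1/s\ge\Lambda/4 .
\end{equation}
A sample of weight $s$ is suppressed in $\hat f$ unless all the other $K-1$ weights are small too, which has probability $x^{K-1}$. Balancing this probability against $s$ produces the exponent $1-1/K$.

\subsection{Sampling performance}

\begin{theorem}\label{thm:sharp}
Let $K\ge2$, $\kappa\ge4$ and $R\in[1,\infty]$, and define $\Gamma$ by \eqref{eq:Gamma}. There are an inverse problem as in Section \ref{sec:setup}, a proposal $q$ and a bounded function $f$ of $u$ alone, such that RTO-PM satisfies Assumptions \ref{as:basic}, \ref{as:kappa} and \ref{as:R} and
\[
\frac{H_1}{H_K}\ge\frac{\tau_1+1}{\tau_K+1}\ge\frac{\Gamma}{200}.
\]
If $R\ge4$, then in addition $W\le R$. If $R=\infty$, one can take $q=\pi$.
\end{theorem}

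\begin{proof}
Start with $q=\pi$, and choose
\[
(M,a)=\begin{cases}(2,\ 1),&R<4,\\ (K\wedge\frac R2,\ 1/M),&4\le R<\infty,\\ (\Lambda K^2,\ 1/M),&R=\infty.\end{cases}
\]
In the first case only one hyperparameter value occurs, so Assumption \ref{as:R} holds. In the other cases $W\le2M\le R$ for $\varepsilon$, and then $\delta$, small enough, so it holds by Remark \ref{rem:R}.

At $\lambda=1$, the ratio $\E_\theta[Wf^4]/(\E_\theta[Wf^2])^2$ tends to $1/(sx)=\kappa/2$. At $\lambda=\varepsilon^{-2}$, after $\delta\to0$, we have $\E_\theta[Wf^k]=\varepsilon^k+O(\PP(|\xi|>z_0/\varepsilon))$ for $k=2,4$. There the ratio tends to $1$. So Assumption \ref{as:kappa} also holds for $\varepsilon$ and $\delta$ small enough.

We now compute with the limiting variables, using Lemma \ref{lem:limit}. In all three cases \eqref{eq:limitW} gives $B(s)\le s\,(a+(1-a)/M)\le2s/M$. Thus
\begin{equation}\label{eq:H1low}
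\|f\|^2=axs,\qquad H_1=\frac{axs^2}{B(s)}\ge\frac{axsM}{2}.
\end{equation}
To bound $H_K$, condition on $\lambda=1$ and $|\xi_1|>z_0$. Let $J$ count the indices $j\ge2$ with $|\xi_j|\le z_0$. It is binomial with parameters $K-1$ and $1-x$, so $\E[1/(J+1)]\le1/(K(1-x))\le2/K$. If $J=0$ then $\Wb=s$, and otherwise $S\ge J\ge(J+1)/2$. By \eqref{eq:sx}, the conditional mean of $1/\Wb$ is at most $x^{K-1}/s+4\le5$. Then \eqref{eq:invB} gives
\[
H_K\le\frac{axs^2}{K}\Big(6+\frac{5M}K\Big),\qquad\text{and so}\qquad
\frac{H_1}{H_K}\ge\frac{K(K\wedge M)}{22s}\ge\frac{\Lambda K(K\wedge M)}{88}\ge\frac\Gamma{176}.
\]

If $R=\infty$, we have $H_1/H_K\ge\Gamma/88$, and $H_1/\|f\|^2\ge\Gamma/2$ by \eqref{eq:H1low}. The limit of the left side of \eqref{eq:ratio} is then at least $\Gamma/90$, which proves the claim with $q=\pi$.

If $R<\infty$, fix $\varepsilon$ and $\delta$ such that the assumptions hold and $H_1/H_K>\Gamma/200$. Modify the proposal so that it draws from $\pi$ with probability $\chi>0$, and otherwise proposes a point outside the support of the hyper-prior. The assumptions are unaffected. Every Dirichlet form is multiplied by $\chi$, so $H_1$ and $H_K$ are divided by $\chi$. For small $\chi$, the claim follows from \eqref{eq:ratio}.
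\end{proof}

For $K=2$ and $R=1$, the theorem gives a gain of at least $\sqrt\kappa/100$ from one additional sample. Hence no bound depending only on $K$ and $R$ can hold for all observables.

\section{Discussion}\label{sec:disc}

For model parameters, the largest gain from $K$ importance samples is of order $\kappa^{1-1/K}K\min\{K,R\}$, for all $K\ge2$, $\kappa\ge4$ and $R\ge1$. One sample is therefore optimal up to a constant when the conditional kurtosis is bounded and the importance density has comparable quality at successive hyperparameters. If either condition is dropped, one sample can be arbitrarily inefficient. By \eqref{eq:stl}, the autocorrelation times of the hyperparameters do not reveal this.

Several questions remain. We have not tried to optimize the constants $2000$ and $1/200$. The examples are designed to be extremal, and we do not claim that gains of this size occur in the elliptic or tomography problems of \cite{BC21}. Our sharp comparison is between one sample and $K$ samples; the corresponding law for two sample sizes larger than one is not determined here. Finally, the proof uses the independence of the importance samples, so it does not cover particle filters or correlated pseudo-marginal methods.

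\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app}

We may assume $H_K<\infty$. Fix a bounded function $h(\theta,u)$, and write $\Lambda=\kappa^{1-1/K}$.

\subsection{Reduction to a fixed hyperparameter}

For each $\theta$, define
\[
v(t)=\inf_{c\in\mathbb R}\E_\theta[(h-c)^2;W>t],\qquad b(t)=\PP_\theta(rW'>t).
\]
Then $v$ is nonincreasing and $B(t)=\int_0^tb$. Define also
\[
\Delta=\E_\theta[Wfh]-\E_\theta[\Wb\hat f\hat h],\qquad
Q=\int_0^\infty b(t)v(t)\,dt,\qquad
T=\E_\theta\bigg[\frac{(Z/K)^2}{B_K(\Wb)}\bigg].
\]
The quantity $T$ is the contribution of holding times. Related lower bounds on asymptotic variances appear in \cite{DL18,She24}.

\begin{lemma}\label{lem:QT}
We have $\E Q\le2\Dir_1(h)$ and $\E T\le2H_K$.
\end{lemma}

\begin{proof}
In \eqref{eq:dir}, write $W\wedge rW'=\int_0^\infty\one_{\{W>t\}}\one_{\{rW'>t\}}\,dt$. Given $(\theta,\theta',u')$, the mean of $(h-h')^2\one_{\{W>t\}}$ is at least $v(t)$. This proves the first bound.

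For square-integrable $k$, reversibility and $(k-k')^2\le2k^2+2k'^2$ give $\Dir_K(k)\le2\E[\Wb\alpha k^2]$. Using $k=\hat f/(2\alpha+2\epsilon)$ in \eqref{eq:H} gives $H_K\ge\frac12\E[\Wb\hat f^2/(\alpha+\epsilon)]$. As $\epsilon\downarrow0$, the right side tends to $\frac12\E T$.
\end{proof}

\begin{proposition}\label{prop:local}
For almost every $\theta$, we have $\Delta^2\le448\,\Gamma\,QT$.
\end{proposition}

Assume this for the moment. Lemmas \ref{lem:lift} and \ref{lem:QT} and the Cauchy--Schwarz inequality give
\[
|\langle f,h\rangle_1|\le|\langle\hat f,\hat h\rangle_K|+\E|\Delta|
\le\big(\sqrt K+\sqrt{1792\,\Gamma}\big)\sqrt{H_K\Dir_1(h)} .
\]
Since $K\le\Gamma$ and $(1+\sqrt{1792})^2<2000$, we obtain $H_1\le2000\,\Gamma H_K$, as required.

It remains to prove the proposition. From now on $\theta$ is fixed, and we drop it from $\E_\theta$, $\PP_\theta$ and $m_\theta$. We may assume that $T<\infty$ and that $\sigma^2=\E[Wf^2]$ is finite. We may also assume $\sigma>0$, since otherwise $\Delta=0$.

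\subsection{Positivity of cross terms}

The next lemma rules out systematic cancellation in the sum $Z$. Put
\[
S_-=S-w_1,\qquad Z_-=Z-w_1f_1,\qquad N=\E\Big[\frac{Z^2}{K+S}\Big].
\]

\begin{lemma}\label{lem:cross}
The following inequalities hold:
\[
\text{\rm(a)}\ \ N\ge\E\Big[\frac{KW^2f^2}{2K+W}\Big],\qquad
\text{\rm(b)}\ \ N\ge\E\Big[\frac{Z_-^2}{K+1+S_-}\Big],\qquad
\text{\rm(c)}\ \ \E\Big[\frac{Z^2}{B(S)}\Big]\ge\frac K2\,\E\Big[\frac{w_1^2f_1^2}{B(S)}\Big].
\]
\end{lemma}

\begin{proof}
For $z\ge0$ and $j=0,1,2$, let $\ell_j(z)=\E[(Wf)^je^{-zW}]$, allowing $\ell_2(0)=\infty$. By independence,
\begin{equation}\label{eq:laplace}
\E[Z^2e^{-zS}]=K\ell_2\ell_0^{K-1}+K(K-1)\ell_1^2\ell_0^{K-2}\ge K\,\E[w_1^2f_1^2e^{-zS}].
\end{equation}
Integrating against $e^{-Kz}dz$ gives $N\ge K\E[w_1^2f_1^2/(K+S)]$. Jensen's inequality in $S_-$, whose mean is $K-1$, now gives (a).

Jensen's inequality also gives $\ell_0(z)\ge e^{-z}$. Compare the identity in \eqref{eq:laplace} term by term with the same identity for $K-1$ samples. This shows $\E[Z^2e^{-zS}]\ge e^{-z}\E[Z_-^2e^{-zS_-}]$. Integrating against $e^{-Kz}dz$ gives (b).

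For (c), let $X=rW'$ and $\tilde B(t)=\E[tX/(t+X)]$, so that $B/2\le\tilde B\le B$. On $(0,\infty)$ the function $\tilde B$ is positive, and its derivative $\E[X^2/(t+X)^2]$ is completely monotone. The reciprocal of such a function is completely monotone. By Bernstein's theorem, $1/\tilde B(t)=\int_{[0,\infty)}e^{-zt}\nu(dz)$ for a positive measure $\nu$; both facts are in \cite[Section XIII.4]{Fel71}. Integrating \eqref{eq:laplace} against $\nu$ gives $\E[Z^2/\tilde B(S)]\ge K\E[w_1^2f_1^2/\tilde B(S)]$, and (c) follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:local}}

By symmetry of the samples, $\Delta$ has the two forms
\begin{equation}\label{eq:Delta}
\Delta=(K-1)\,\E\Big[\frac{w_1w_2}{S}f_1(h_1-h_2)\Big]=\E\big[w_1(f_1-\hat f)h_1\big].
\end{equation}
Let $G(t)=\PP(W>t)$, so that $m(t)=\int_0^tG$. We will use $w_1w_2/S\le w_1\wedge w_2$ and
\begin{equation}\label{eq:pair}
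\E[(h_1-h_2)^2;w_1\wedge w_2>t]=2G(t)v(t).
\end{equation}
Choose $t_*\in(0,\infty)$ such that
\[
\E[W;W<t_*]\le\frac1{4\kappa}\le\E[W;W\le t_*],\qquad\text{and put}\quad p_*=\PP(W\le t_*).
\]
By Cauchy--Schwarz and Assumption \ref{as:kappa}, $\E[Wf^2;W<t_*]\le(\kappa\sigma^4)^{1/2}(4\kappa)^{-1/2}$. Hence
\begin{equation}\label{eq:half}
\E[Wf^2;W<t_*]\le\sigma^2/2\le\E[Wf^2;W\ge t_*].
\end{equation}
We distinguish two cases, according to how often the importance density produces a weight of at most $t_*$.

\paragraph{Case 1: $p_*\ge2\kappa^{-1/K}$.}
Put $T_1=\E[W^2f^2/B(W)]$. The first form in \eqref{eq:Delta} and Cauchy--Schwarz give
\[
\Delta^2\le K^2\,\E\Big[\frac{(w_1\wedge w_2)^2f_1^2}{B(w_1\wedge w_2)}\Big]\,\E\big[B(w_1\wedge w_2)(h_1-h_2)^2\big].
\]
The first expectation is at most $T_1$, because $t^2/B(t)$ is nondecreasing. By \eqref{eq:pair}, the second equals $2\int bGv\le2Q$. Thus $\Delta^2\le2K^2T_1Q$.

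On the event that $w_1\ge t_*$ and $w_j\le t_*$ for all $j\ge2$, we have $S\le Kw_1$, and so $B(S)\le KB(w_1)$. With \eqref{eq:BK} and Lemma \ref{lem:cross}(c), this gives
\[
T\ge\frac1{2K}\E\Big[\frac{w_1^2f_1^2}{B(S)}\Big]
\ge\frac{p_*^{K-1}}{2K^2}\E\Big[\frac{W^2f^2}{B(W)};W\ge t_*\Big]
\ge\frac{p_*^{K-1}}{4K^2}\,T_1 .
\]
The last step uses \eqref{eq:half} and the monotonicity of $t/B(t)$. Since $2^{K+2}\ge K^3$ for all integers $K\ge2$, we have $p_*^{K-1}\ge2^{K-1}/\Lambda\ge K^3/(8\Lambda)$. Therefore $\Delta^2\le64\,\Lambda K\,QT\le64\,\Gamma\,QT$.

\paragraph{Case 2: $p_*<2\kappa^{-1/K}$.}
Since $t_*p_*\ge\E[W;W\le t_*]$,
\begin{equation}\label{eq:mstar}
m(t_*)=\E[W;W\le t_*]+t_*(1-p_*)\ge\frac{\E[W;W\le t_*]}{p_*}\ge\frac1{8\Lambda}.
\end{equation}
We use the Dirichlet form of the independence sampler with proposal $g_\theta$,
\[
D=\tfrac12\E\big[(w_1\wedge w_2)(h_1-h_2)^2\big]=\int_0^\infty G(t)v(t)\,dt .
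\]
The proposition follows from the two inequalities
\begin{equation}\label{eq:two}
ND\le K\,(K\wedge R)\,QT,\qquad \Delta^2\le448\,\Lambda\,ND .
\end{equation}

\emph{First inequality in \eqref{eq:two}.} Let $\beta=B_K(1)$. By \eqref{eq:BK} and \eqref{eq:Bconc}, $\beta\le KB(1)$, and so $B(t)\ge B(1)(1\wedge t)\ge\beta m(t)/K$. Next, $t\wedge rW'\ge(1\wedge r)(t\wedge W')$, and $\beta\le\bar\alpha$ by Jensen's inequality. So Assumption \ref{as:R} gives $B(t)\ge\beta m(t)/R$. Together,
\[
\int_0^tb\ \ge\ \frac{\beta}{K\wedge R}\int_0^tG\qquad\text{for all }t .
\]
The superlevel sets of $v$ are intervals starting at $0$. Integrating over the levels gives $Q\ge\beta D/(K\wedge R)$. Finally, $B_K(\Wb)\le\beta(1+S/K)$ by \eqref{eq:Bconc}, so $T\ge N/(\beta K)$. In particular $N<\infty$. Multiplying the two bounds proves the first inequality.

\emph{Second inequality in \eqref{eq:two}.} We have $KW/(2K+W)\ge(W\wedge K)/3$. So Lemma \ref{lem:cross}(a) and \eqref{eq:half} give
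\begin{equation}\label{eq:sigma}
(t_*\wedge K)\,\sigma^2\le6N .
\end{equation}
Suppose first that $t_*\ge K$. Apply Cauchy--Schwarz to the first form in \eqref{eq:Delta}, and note that $(K-1)\E[w_2/S\,|\,u_1]\le1$. This gives $\Delta^2\le\sigma^2\cdot2(K-1)D\le12ND$, which suffices.

Now suppose that $t_*<K$. Define $\varphi(u_1)=\E[w_1(f_1-\hat f)\,|\,u_1]$. Then $\E\varphi=0$, and $\Delta=\E[\varphi h]$ by \eqref{eq:Delta}. We claim that
\begin{equation}\label{eq:phi}
\E[\varphi^2/W]\le\sigma^2,\qquad \E[\varphi^2]\le8N .
\end{equation}
For the first bound, Jensen's inequality gives $\E[\varphi^2/W]\le K^{-1}\E\sum_iw_i(f_i-\hat f)^2\le\sigma^2$. For the second, write
\[
\varphi(u_1)=w_1f_1\,\E[S_-/S\,|\,u_1]-\E[w_1Z_-/S\,|\,u_1].
\]
By concavity, $\E[S_-/S\,|\,u_1]\le K/(K+w_1)$, whose square is at most $2K/(2K+w_1)$. So the first term has mean square at most $2N$, by Lemma \ref{lem:cross}(a). The pair $(Z_-,S_-)$ is independent of $u_1$. By conditional Cauchy--Schwarz and Lemma \ref{lem:cross}(b), the second term has mean square at most
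\[
N\,\E\Big[\frac{w_1^2(K+1+S_-)}{S^2}\Big]\le N\Big((K+1)\,\E\Big[\frac{w_1}S\Big]+\frac{\E w_1}4\Big)=N\Big(\frac{K+1}K+\frac14\Big)\le2N .
\]
This proves \eqref{eq:phi}.

Let $\eta=m(t_*)/2$, and choose $t_0\in(0,t_*)$ with $m(t_0)=\eta$. Then $\eta=\int_{t_0}^{t_*}G\le t_*G(t_0)$. Put $h_0=\E[h\,|\,W>t_0]$. The two expressions for $D$ give
\begin{align*}
D&\ge m(t_0)v(t_0)=\eta\,\E[(h-h_0)^2;W>t_0],\\
D&\ge\E[w_1(h_1-h_2)^2;w_1\le t_0<w_2]\ge\frac{\eta}{t_*}\,\E[W(h-h_0)^2;W\le t_0].
\end{align*}
Split $\Delta=\E[\varphi\,(h-h_0)]$ according to whether $W>t_0$, and apply Cauchy--Schwarz to each part. By \eqref{eq:phi} and \eqref{eq:sigma},
\[
|\Delta|\le\sqrt{8ND/\eta}+\sqrt{\sigma^2t_*D/\eta}\le(\sqrt8+\sqrt6)\sqrt{ND/\eta}.
\]
We have $(\sqrt8+\sqrt6)^2<28$, and $1/\eta\le16\Lambda$ by \eqref{eq:mstar}. Hence $\Delta^2\le448\,\Lambda ND$. This completes the proofs of Proposition \ref{prop:local} and Theorem \ref{thm:main}. \qed

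\end{document}
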